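# Automatic Learners Need Feedback Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic learner reads positive data and updates its memory by a function whose graph is regular. Case, Jain, Ong, Semukhin and Stephan showed that such learners can learn every learnable automatic family if they may make feedback queries, that is, ask whether a chosen word has occurred before. The present work proves a converse. Suppose that a learner may ask whether the past data meet a set from some fixed automatic family. Such queries give full learning power iff they can single out every word, apart from boundedly many words of each length. This condition is decidable. When it fails, no automatic learner can find two missing words, whatever its memory size and even if no datum is ever repeated. In particular, texts without repetitions do not give automatic learners full learning power. They do give it to learners working in linear space, so the obstacle is computational rather than a shortage of memory.

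## 1 Introduction

In Gold's model of inductive inference [7], the members of an unknown language are presented to a learner in an arbitrary order. The learner responds with a sequence of hypotheses, and it succeeds if this sequence settles on a description of the language.

Jain, Luo and Stephan [12] studied this model for automatic families, in which one finite automaton decides membership for all the languages. A recursive learner can learn such a family iff it satisfies Angluin's tell-tale condition [1]. Automatic learners, whose update function is itself recognised by a finite automaton, are equally powerful over a unary alphabet but weaker over a binary one.

Several ways of closing this gap are known. One can repeat every datum infinitely often [12], or use the thick texts of Hölzl, Jain, Schlicht, Seidel and Stephan [10]. One can supply negative counterexamples [11]. One can also attach two work tapes, two stacks or a queue [5]. Closest to the present work is the result of Case, Jain, Ong, Semukhin and Stephan [4], who asked which additional features let automatic learners learn all families satisfying Angluin's condition. They showed that one *feedback query* [3, 18, 21] per round is enough.

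A feedback query needs a record of the past in which each single word can be looked up, and one may hope that less would do. A learner might only be told whether its current datum is new; this bit is already put to use in [4, Theorem 18]. It might ask whether it has seen a word with a given prefix, or a word similar to a given one.

We decide this question for all queries of the form "has some member of $R_q$ occurred?", where $\{R_q : q\in Q\}$ is any automatic family over any regular domain. Such queries give full learning power iff the words which they cannot single out form a *slender* set, that is, a set with boundedly many words of each length. A learner can memorise its data from a slender set, so in this case it can answer all feedback queries itself. Thus the theorem on unary alphabets in [12] and the feedback theorem in [4] together account for every case in which such queries suffice.

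The negative half concerns one simple family: all words up to some length, with at most two of them missing. It holds even if every datum is presented exactly once. The impossibility proof in [4, Theorem 17] compares the number of data sets with the number of memory contents. That method cannot work here, since linear memory turns out to suffice for learning every learnable automatic family from texts without repetitions. The restriction studied here therefore also differs from bounds on the retained examples or outputs, as in recent work on language generation [16].

The proof uses three classical tools: crossing sequences [8], rectangles from communication complexity [17], and a prediction argument in the style of Gennaro and Trevisan [6]. The new ingredients are an exchange lemma, which produces two data sets differing in just four words, and a way of presenting the data which keeps these words out of reach of the queries.

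**Outline of the paper.** Section 2 introduces the models and Section 3 illustrates them. Section 4 gives the classification, Theorem 8. The lower bound on which it rests is proved in Section 5. Section 6 treats hypothesis queries and non-automatic learners. In the following table, $N$ is the set of words which the queries cannot single out.

| Result | Learner | Additional features | Full power |
|---|---|---|---|
| Theorem 8 | automatic, datum-length memory | queries with slender $N$ | yes |
| Theorems 8, 15 | automatic, any memory | queries with non-slender $N$, datum queries, hypothesis queries, no repetitions | no |
| Corollary 9 | automatic, any memory | no repetitions (binary alphabet) | no |
| Theorem 16 | linear space | no repetitions | yes |

## 2 Notations, query schemes and memory limitations

Let $[k]=\{1,\ldots,k\}$. Throughout, $D\subseteq\Sigma^*$ is a regular set, called the *domain*, and $D^{\le n}$ is the set of its words of length at most $n$.

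The convolution $\mathrm{conv}(x_1,\ldots,x_k)$ is formed by padding the words with a blank $\diamond$ to equal length and reading them in parallel. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. Whatever is first-order definable from automatic relations is automatic, and an automaton for it can be computed [9, 15]. By pumping, the value of an automatic function is at most a constant longer than its longest argument. A family $\{L_\alpha:\alpha\in I\}$ of subsets of $D$ is automatic if $I$ is regular and the relation $x\in L_\alpha$ is automatic.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs; the symbol $\#$ is a pause. The *content* of a sequence is the set of words in it. A text or finite sequence is *one-one* if no word occurs in it twice.

**Definition 1 (Based on [7, 12]).** A *learner* has a memory, which is a word over a finite alphabet $\Gamma$ with a fixed initial value. In each round it maps its memory and the next item of the text to a new memory and an output. The output is a hypothesis, that is, an index in some automatic family, or the symbol ?, which keeps the previous hypothesis.

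The learner *learns* $\mathcal L$ if, on every text for any $L\in\mathcal L$, its hypotheses converge to an index for $L$. It is *automatic* if the above map is automatic. It has *datum-length memory* if its memory is never more than a constant longer than the longest datum seen so far.

**Proposition 2 ([1, 12, 13]).** *An automatic family $\{L_\alpha:\alpha\in I\}$ has a recursive learner iff it satisfies Angluin's condition: each $L_\alpha$ has a finite subset $F$, a tell-tale, such that no $L_\beta$ satisfies $F\subseteq L_\beta\subsetneq L_\alpha$. In this case there is a constant $c$ such that $L_\alpha\cap\Sigma^{\le|\alpha|+c}$ is always a tell-tale, and every member of the family contained in $\Sigma^{\le n}$ has an index of length at most $n+c$.*

**Definition 3.** A *query scheme* is a non-empty automatic family $\mathcal R=\{R_q:q\in Q\}$ of subsets of $D$. A query is a subset of $D$, and its answer is "yes" iff it contains a word seen in an earlier round. We consider two kinds.

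(a) An *$\mathcal R$-query* is a set $R_q$, where $q$ is an automatic function of the memory and the current item.

(b) A *datum query* is the set $\{y\in D:P(x,y)\}$, where $P$ is a fixed automatic relation on $D$ and $x$ is the current datum. On a pause this set is empty.

An automatic learner with queries makes a fixed number of them in each round. Its update function receives the answers as additional arguments.

In the terms of [4], a query scheme is a marked memory space of type 2 in which the datum $y$ marks all $q$ with $y\in R_q$. The scheme of all singletons gives feedback queries. The relations $P$ may be chosen freely by the learner; taking equality tells it whether the current datum is new.

**Theorem 4 (Case, Jain, Ong, Semukhin and Stephan [4]).** *Every automatic family satisfying Angluin's condition has an automatic learner with datum-length memory and one feedback query per round.*

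**Definition 5.** A scheme $\mathcal R$ *isolates* $x\in D$ if for every $n\ge|x|$ there is a $q$ with $R_q\cap\Sigma^{\le n}=\{x\}$. Let $N$ be the set of words of $D$ which are not isolated. A set is *slender* if some constant bounds the number of its words of each length. Finally, let
$$\mathcal T_D=\{D^{\le n}-F:\ n\in\mathbb N,\ F\subseteq D,\ |F|\le 2\}.$$

The set $N$ is first-order definable and hence effectively regular. The family $\mathcal T_D$ is automatic, and it satisfies Angluin's condition because its members are finite.

## 3 Some illustrative examples

In both examples the domain is $D=\{0,1\}^*$.

**Example 6.** (a) *The closed lexicographic intervals isolate every word. So do the sets $\{x\}\cup\{y:|y|>|z|\}$, indexed by $\mathrm{conv}(x,z)$, although all of them are infinite.*

(b) *For the prefix queries $R_q=q\cdot\{0,1\}^*$ one has $N=D$. For the Hamming balls of radius one, $N=D-\{\varepsilon\}$.*

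(c) *If feedback queries are permitted exactly for the words outside a regular set $E$, then $N=E$. This is slender for $E=0^*\cup1^*$ but not for $E=0^*1^*$.*

The next example is a folklore trick for data streams; see [19]. It explains why $\mathcal T_D$ has to allow two missing words.

**Example 7.** *The sets $D^{\le n}-F$ with $|F|\le1$ can be learnt from one-one texts by an automatic learner without queries.*

**Proof.** Code $x$ by $x1$ followed by zeros. The learner stores the greatest length seen and the bitwise sum modulo 2 of the codes of the data. For $n\ge1$ the codes of all words in $D^{\le n}$ sum to zero. So the stored length converges to $n$, and the stored sum converges to the code of the missing word, or to zero if there is none. The two languages with $n=0$ are handled directly. $\square$

## 4 Learning with a query scheme

The following is the main result. Statement (b) asks for much with few resources, while (c) asks for little with many.

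**Theorem 8.** *For every regular domain $D$ and query scheme $\mathcal R$ over $D$, the following statements are equivalent:*

(a) *The set $N$ of words not isolated by $\mathcal R$ is slender;*

(b) *Every automatic family over $D$ satisfying Angluin's condition has an automatic learner with datum-length memory and one $\mathcal R$-query per round;*

(c) *Some automatic learner with $\mathcal R$-queries and datum queries learns $\mathcal T_D$ from one-one texts.*

*Furthermore, one can decide from automata for $D$ and $\mathcal R$ whether these statements hold.*

**Proof.** Assume (a). We simulate the learner of Theorem 4. On extra tracks the simulator stores the greatest length $n$ of an earlier datum, in unary, and a table of $n+1$ symbols. The symbol for length $\ell$ lists the lexicographic ranks, within $N\cap\Sigma^\ell$, of the words of this set seen so far. Since $N$ is slender, a finite alphabet suffices. The words of each fixed rank form a regular set, so the table can be read and updated automatically.

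A feedback query for $y$ is answered as follows.

- If $y\notin D^{\le n}$, the answer is "no".
- If $y\in N\cap D^{\le n}$, the answer is in the table.
- Otherwise the simulator asks $R_q$ for the length-lexicographically least $q$ with $R_q\cap\Sigma^{\le n}=\{y\}$. No earlier datum is longer than $n$, so this gives the correct answer.

All these operations are first-order definable, and (b) follows.

Clearly (b) implies (c). Now suppose that (c) holds and $N$ is not slender. The learner may be assumed to keep its latest hypothesis in its memory. Take the two sequences given by Theorem 14 below and continue each with pauses. The learner starts the pauses with the same memory in both runs, and it receives the same answers from then on. It therefore fails on one of two different languages in $\mathcal T_D$, a contradiction.

Finally, $N$ is effectively regular, and the proof of Lemma 11 shows how to read off slenderness from an automaton. $\square$

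For $\mathcal R=\{\emptyset\}$ the queries carry no information and $N=D$. This gives the following.

**Corollary 9.** *Automatic learners without queries can learn, from one-one texts, all automatic families over $D$ satisfying Angluin's condition iff $D$ is slender. In particular, they cannot learn $\mathcal T_D$ from one-one texts for $D=\{0,1\}^*$ or $D=0^*1^*$.*

## 5 Two missing words

The idea is to cut the words at a fixed position and regard the two parts as a row and a column. The two sides of an automatic learner exchange only boundedly many bits per round. We show that they cannot always tell one diagonal of a $2\times2$ square from the other. If one diagonal has been presented, the other can become the pair of missing words.

The first two lemmas provide suitable rows and columns.

**Lemma 10.** *There is a constant $e$ such that, whenever $x\in N\cap R_q$, the set $R_q$ contains a word $y\ne x$ with $|y|\le|x|+e$.*

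**Proof.** For $x\in N$, let $n(x)$ be the least $n\ge|x|$ such that no $q$ satisfies $R_q\cap\Sigma^{\le n}=\{x\}$. The map $x\mapsto0^{n(x)}$ is automatic, so $n(x)-|x|$ is bounded. $\square$

**Lemma 11.** *Suppose that $N$ is not slender, and let finitely many automatic relations $P$ on $D$ be given. There is an integer $\gamma$ with the following property. For every $K\ge1$ there are distinct words $\mathit{row}_1,\ldots,\mathit{row}_K$ of a common length $h\le\gamma K$, and words $\mathit{col}_1,\mathit{col}_2,\ldots$, such that:*

(a) *All words $\mathit{row}_i\,\mathit{col}_j$, called grid words, are in $N$;*

(b) *$|\mathit{col}_j|\le\gamma j$ and $|\mathit{col}_j|+e<|\mathit{col}_{j+1}|$;*

(c) *If $x,y$ are distinct grid words and $P(x,y)$ holds for a given relation $P$, then $P(x,y')$ holds for some $y'\in D$ with $|y'|\le|y|$ which is not a grid word.*

**Proof.** We first recall the structure of slender regular sets; compare [20]. Take a partial deterministic automaton for $N$ in which every state lies on an accepting path. Suppose that every strongly connected component with an edge is a simple cycle and that no path joins two of these cycles. Then $N$ is a finite union of sets $xy^*z$ and is slender.

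Hence either some state has two loops beginning with different letters, or a path leads from a loop in one component to a loop in another. Passing to powers of the loops, we obtain words $w_0,\ldots,w_4$ with $|w_1|=|w_3|=p\ge1$ such that the words $w_0w_1^iw_2w_3^jw_4$ are in $N$ and pairwise distinct. In the first case they are distinct because $w_2=\varepsilon$ and $w_1\ne w_3$. In the second case the time at which the run leaves the first component determines $i$. Conversely, such words witness that $N$ is not slender.

For multiples $i\le j$ of $p$, put
$$W(i,j)=w_0\,w_1^{i/p}\,w_2\,w_3^{(j-i)/p}\,w_4.$$
This is an injective automatic function of $(0^i,0^j)$. So for each given $P$, the words $\mathrm{conv}(0^i,0^j,0^{i'},0^{j'})$ with $P(W(i,j),W(i',j'))$ form a regular set. Fix deterministic automata for these sets. Choose a multiple $g>e$ of $p$ such that, in all of them, $g$ and $2g$ repetitions of any one letter have the same effect on every state. If one of the four numbers has distance at least $2g$ from zero and from the other three, then it can be lowered by $g$ without affecting acceptance.

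Now let
$$\mathit{row}_i=w_0\,w_1^{2gi/p}\,w_2\,w_3^{2g(K-i)/p},\qquad \mathit{col}_j=w_3^{2gj/p}\,w_4.$$
Then $\mathit{row}_i\,\mathit{col}_j=W(2gi,2g(K+j))$, and (a) and (b) hold with $\gamma=2g+|w_0w_2w_4|$. For (c), take an argument of $W$ in which $y$ differs from $x$ and lower it by $g$. It becomes an odd multiple of $g$, so the resulting word $y'$ is not a grid word. $\square$

For the next lemma, think of all words as padded with infinitely many blanks. Given $h\le n$, the *left part* of a word consists of its first $h$ symbols, and the *right part* is the rest. The *window* consists of the first $n$ symbols of the memory. The *input* of a round is the convolution of the old memory and the datum.

**Lemma 12.** *For every automatic learner with queries there is an integer $\kappa_0$ such that the following hold for all $h\le n$ and all rounds with a datum in $D^{\le n}$.*

(a) *The words of length at most $n$ in any query form a union of $\kappa_0$ sets $XY$, called pieces. Here $X$ is a set of left parts depending only on the left part of the input, and $Y$ is a set of right parts depending only on its right part.*

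(b) *For each vector of answers, the left and right parts of inputs can be coloured with $\kappa_0$ colours as follows. Each part of the new memory is determined by the same part of the input and the colour of the other part.*

(c) *The new window and the sets $X,Y$ of all pieces are determined by the old window, the datum and a hint of $\kappa_0$ bits.*

**Proof.** We use deterministic automata which ignore trailing blanks and reject incorrectly padded words.

For (a), take an automaton which reads the input and a word $y$ and accepts iff $y$ belongs to the query. Each state $\theta$ gives a piece. Its set $X$ consists of the left parts of $y$ which lead to $\theta$. Its set $Y$ consists of the right parts of $y$ which are blank beyond position $n$ and lead from $\theta$ to acceptance.

For (b), take an automaton for the graph of the memory update with the given answers. Colour a left part by the set of states which it can reach with some output. Colour a right part by the set of states from which it can be accepted with some output. The left part of the new memory is the unique left output leading into the colour of the right part of the input, since a second one would give the function a second value. The other side is symmetric.

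For (c), the hint contains the answers and the colour of the input beyond position $n$, as in (b) with $n$ in place of $h$. For each automaton in (a), it also contains the set of states from which the memory beyond position $n$ is accepted when the other tracks are blank. $\square$

The following lemma is purely combinatorial. Let $d\ge2$, $m=27d^4$, $r\ge1$ and $s=rm$. A *cell* is a triple $(b,i,j)\in[r]\times[m]\times[d]$; it lies in row $i$ and column $j$ of *block* $b$.

There are $s$ *slots*. Slot $t\in[s]$ belongs to the block $b(t)\in[r]$ congruent to $t$ modulo $r$, so the slots form $m$ consecutive *sweeps* through the blocks. Let $\mathcal U$ be the set of maps $u:[s]\to[m]$ which are bijective on the slots of each block. Let $\mathcal V$ be the set of all maps $v:[s]\to[d]$, and put
$$C(u,v)=\{(b(t),u(t),v(t)):t\in[s]\}.$$
This set has exactly one cell in each row of each block. Two sets $C,C'$ *differ by an exchange in block $b$* if, for some $i\ne i'$ and $j\ne j'$,
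$$C-C'=\{(b,i,j),(b,i',j')\},\qquad C'-C=\{(b,i,j'),(b,i',j)\}.$$

**Lemma 13.** *Let $A\subseteq\mathcal U$ and $B\subseteq\mathcal V$ satisfy $|A||B|>4^sd^{-s/3}|\mathcal U||\mathcal V|$. Then there is a pair $(u,v)\in A\times B$ with the following property. For at least $r/3$ blocks $b$, there is a $u'\in A$ such that $C(u,v)$ and $C(u',v)$ differ by an exchange in block $b$.*

**Proof.** Let $v^{t,j}$ be $v$ with its value at $t$ replaced by $j$. For $(u,v)\in A\times B$, let $E_t$ be the set of all $j\in[d]$ for which some $u'\in A$ first differs from $u$ at slot $t$ and satisfies
$$C(u',v^{t,j})=C(u,v^{t,j}).$$
The slots before $t$ contribute the same cells to both sides. Hence $E_t$ depends only on $u$ and the values of $v$ *after* $t$.

Call $t$ *good* if $E_t$ contains some $j\ne v(t)$. Let $u'$ witness this and let $b=b(t)$. The common set displayed above contains both $(b,u(t),j)$ and $(b,u'(t),j)$. Moving the first of these cells to column $v(t)$ gives $C(u,v)$, and moving the second instead gives $C(u',v)$. These two sets differ by an exchange in block $b$. So it suffices to find a pair with at least $s/3$ good slots.

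A pair with fewer good slots is of one of two kinds.

*At least $s/3$ slots have $E_t=\{v(t)\}$.* Given $u$, the set of these slots and the other values of $v$, one recovers $v$ by working backwards from the last slot. So there are at most $|\mathcal U|\,2^sd^{2s/3}=2^sd^{-s/3}|\mathcal U||\mathcal V|$ such pairs.

*At least $s/3$ slots have $E_t=\emptyset$.* Then $u$ is determined by $v$, the set $C(u,v)$, the set of these slots and the other values of $u$. Indeed, another $u'\in A$ with the same data would first differ from $u$ at one of these slots $t$, which would give $v(t)\in E_t$. There are at most $d^s$ possible sets $C(u,v)$, and $|\mathcal U|=(m!)^r\ge(m/3)^s$. So the number of such pairs is at most
$$|\mathcal V|\,d^s2^sm^{2s/3}\le 2^s(3d)^sm^{-s/3}|\mathcal U||\mathcal V|=2^sd^{-s/3}|\mathcal U||\mathcal V|.$$

The two kinds together do not exhaust $A\times B$. $\square$

It remains to deal with the queries. We present all words outside the blocks first, so that a query can be answered "no" only if it avoids those words. The rows are assigned to the blocks at random, which makes such queries hard to find.

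**Theorem 14.** *Suppose that $N$ is not slender, and let $M$ be an automatic learner with $\mathcal R$-queries and datum queries. Then there are two finite one-one sequences of words such that:*

(a) *Their contents are different members $L,L'$ of $\mathcal T_D$;*

(b) *$M$ has the same memory after both;*

(c) *Each $R_q$ meets $L$ iff it meets $L'$.*

**Proof.** Let $M$ make $k$ queries per round in total. Take $\gamma$ from Lemma 11, applied to the relations of its datum queries, and $\kappa_0$ from Lemma 12. Put
$$\kappa=\kappa_0^2\cdot128^{k\kappa_0},\qquad \lambda=\kappa\,(|\Gamma|+1)^{2\gamma},\qquad d=(8\lambda)^3,\qquad m=27d^4.$$
These numbers are now fixed. The number $r$ of blocks will be large, and all asymptotic notation refers to $r\to\infty$.

Let $s=rm$ and apply Lemma 11 with $K=2s$. For an injection $\pi$ from $[r]\times[m]$ into the $K$ rows, identify the cell $(b,i,j)$ with the word
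$$\pi(b,i)\,\mathit{col}_{(b-1)d+j}.$$
Cells of earlier blocks are shorter than cells of later blocks. Let $n$ be $e$ plus the length of the longest cell; then $n=O(r)$. Words are cut at the common length $h\le2\gamma s$ of the rows. Lemmas 10 and 11 give the following.

$(*)$ *If $R_q\cap\Sigma^{\le n}$ is non-empty and consists of cells, then a shortest word of $R_q$ shares its column with another word of $R_q$.*

**Choice of $\pi$.** A *predictor* is a deterministic procedure which may look up values of $\pi$ and may announce values of $\pi$. An announcement is *fresh* if its argument has been neither looked up nor announced before.

Let $\pi$ be uniformly random. Whatever values have been revealed, at least $s\ge r$ rows remain equally likely for a fresh argument. So the probability that a predictor begins with $\nu$ fresh and correct announcements is at most $r^{-\nu}$.

Below we describe two predictors. Their definitions do not depend on $\pi$, and each receives $O(r)$ bits of advice. By a union bound over the advice, we can fix $\nu=O(r/\log r)$ and $\pi$ such that neither predictor, with any advice, begins with $\nu$ fresh and correct announcements.

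**Stage 1.** Present all words of $D^{\le n}$ which are not cells, once each.

**Stage 2.** We construct a run for each pair $(u,v)$ in a rectangle $A\times B$. Initially this is $\mathcal U\times\mathcal V$, and it shrinks as the construction proceeds. A block is either *hidden* or *exposed*, and initially all are hidden. The datum of a round is chosen as follows.

1. If some exposed block has an unseen cell, present the lexicographically first such triple $(b,i,j)$.
2. Otherwise, go to the next slot $t$ whose block is hidden and present $(b(t),u(t),v(t))$.

The stage ends when neither rule applies. A round under rule 1 counts as part of the sweep of the last slot used. Once the slot of a hidden block has been reached in the present sweep, its row is called the *current row* of that block.

We maintain three conditions. All pairs in $A\times B$ have used the same rules and slots and have the same exposed blocks. They all agree on the slots of the exposed blocks. Finally, the left part of the memory depends only on $u$, and its right part only on $v$. The same is then true of the next datum.

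The rectangle is shrunk in two ways. To *fix* a quantity which depends on one side only, we pass to a largest subset of that side on which it is constant. This costs a factor of at most the number of possible values.

To *compare* integer functions $f$ on $A$ and $f'$ on $B$, we pass to a subrectangle on which they are either always different, or constant and equal. This costs a factor of at most 8. To see this, let $a$ be a median of $f$. If $f'<a$ on at least a quarter of $B$, take $\{f\ge a\}\times\{f'<a\}$; the case $f'>a$ is symmetric. Otherwise $f'=a$ on at least half of $B$, and we keep that part and fix whether $f=a$.

In each round we go through all pieces $XY$ of all queries. For each piece we make it independent of $(u,v)$ whether it contains a seen word.

First fix whether $X$ is empty and whether $Y$ is empty. An empty piece needs no further work. Otherwise, label $X$ by $b$ if it consists of rows of block $b$, and by $0$ if there is no such block. Label $Y$ by $b$ if it consists of columns of block $b$, and by $-1$ if there is no such block. Compare the labels. If they differ, then the piece contains a word from Stage 1. If both equal $b$, use the first of the following cases which applies, after fixing the condition on $X$ in (ii).

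(i) Block $b$ is exposed and all its cells have been seen. Then the piece contains a seen word.

(ii) Block $b$ is hidden and $X$ consists of its current row only. Let $t$ be the slot of this row. The piece contains a seen word iff $t$ was used in an earlier round and column $v(t)$ of block $b$ is in $Y$. This depends only on $v$, and we fix it.

(iii) In all other cases, declare $b$ exposed if it is still hidden. Fix $u$ and $v$ on its slots, and fix $X$ and $Y$. This determines whether the piece contains a seen word.

Now all answers are constant on the rectangle. We finish the round by fixing the two colours from Lemma 12(b), which preserves the condition on the memory.

**Few blocks are exposed.** We claim that each sweep exposes fewer than $\nu$ blocks. Take any pair $(u,v)$ which survives Stage 2. The first predictor simulates the window during one sweep of this run, using Lemma 12(c).

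Its advice contains $u$, $v$, the number of the sweep, the set of blocks exposed earlier, the initial window and the hints for all rounds. It also marks the pieces which expose a hidden block. There are at most $rmd$ rounds, so this takes $O(r)$ bits. The predictor follows rules 1 and 2, and it looks up the row of each datum when that datum is presented.

When a piece $XY$ exposes a hidden block $b$, the predictor obtains $b$ from $Y$. It has looked up no row of this block except possibly the current one. Since (ii) did not apply, $X$ contains some other row $\pi(b,i)$. As $|X|\le m$, a bounded number of further advice bits identify this row within $X$ and give $i$. The predictor announces this value. All these announcements are fresh and correct, which proves the claim.

Thus at most $m\nu=o(r)$ blocks are exposed altogether.

**Many exchanges remain.** Apart from the fixing done in (iii), a piece costs a factor of at most $4\cdot8\cdot2\cdot2=128$, and so a round costs at most $\kappa$. There are at most $s+o(r)$ rounds.

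Case (iii) occurs only in rounds which expose a block or follow rule 1. There are $o(r)$ such rounds, and each use of (iii) costs at most the constant $m!\,d^m2^{m+d}$. At the end of Stage 2 we also fix the left part of the memory, at a cost of at most $(|\Gamma|+1)^{2\gamma s}$. For large $r$, therefore,
$$\frac{|A||B|}{|\mathcal U||\mathcal V|}\ \ge\ \lambda^{-s}2^{-o(r)}\ >\ (2\lambda)^{-s}=4^sd^{-s/3}.$$

Take $(u,v)$ from Lemma 13 and call the at least $r/3$ blocks given there *good*. They are hidden, since all members of $A$ agree on the exposed blocks. Let $S$ be the set of words seen in the run of $(u,v)$. It consists of the words from Stage 1, all cells of the exposed blocks, and $C(u,v)$.

For a good block $b$, let $S_b$ be the set of words seen in the run of the corresponding pair $(u',v)$. Then $S$ and $S_b$ differ by an exchange in block $b$. The two runs end Stage 2 with the same memory, because its left part has been fixed and its right part depends only on $v$.

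**Stage 3.** The *main continuation* lists the cells outside $S$ in the lexicographic order of the triples, and hence block by block.

Let $b$ be good, and let its exchange use rows $i,i'$ and columns $j,j'$. The *$b$-continuation* agrees with the main continuation outside block $b$. Within block $b$ it lists only the cells outside $S\cup S_b$: first those in rows other than $i,i'$, then those in row $i$, and then those in row $i'$.

Append the $b$-continuation to the runs of $(u,v)$ and $(u',v)$. This gives one-one sequences with contents
$$L=D^{\le n}-(S_b-S),\qquad L'=D^{\le n}-(S-S_b).$$
So (a) holds. Each of these languages omits two cells in different columns. By $(*)$, every $R_q$ with a word of length at most $n$ meets both languages, and (c) follows. It remains to show that (b) holds for some good block.

Suppose that it holds for none. For each good $b$, consider the first round of the $b$-continuation in which the two runs receive different answers. Their memories still agree, so they make the same query. This query contains one of the four exchanged cells, and in one of the runs it contains no seen word. In particular, all its words of length at most $n$ are cells. The current datum is not an exchanged cell, so by Lemma 11(c) the query is not a datum query. It is therefore some $R_q$.

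We claim that *this round comes no later than the listing of row $i$, and $R_q$ contains a cell of block $b$ whose row has not occurred in Stage 3, not even in the current datum.*

If the round precedes the listing of row $i$, then the exchanged cell in $R_q$ has this property. Otherwise, all cells of earlier blocks have been seen, and so have all cells of block $b$ outside rows $i,i'$. Consider the run in which the answer is "no". A shortest word of $R_q$ is unseen and no longer than an exchanged cell, so it lies in block $b$. By $(*)$, $R_q$ contains two unseen cells of one column of this block. They must lie in rows $i$ and $i'$.

This column is neither $j$ nor $j'$, since in each of those columns one of the two cells was seen in Stage 2. Hence the unseen cell in row $i$ belongs to the $b$-continuation. It is the current datum or is still to come, so row $i'$ has not yet occurred. This proves the claim.

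The piece $XY$ containing the cell from the claim consists of cells. So $Y$ determines $b$, and $X$ consists of at most $m$ rows. As before, a bounded number of advice bits turns this piece into an announcement.

The second predictor simulates the window along the main continuation of the run of $(u,v)$, looking up rows as they occur. Its advice contains the window after Stage 2, the triples in $S$ and the hints for all rounds. It makes one announcement for each good block $b$, as follows.

- If the round considered above precedes block $b$, then it is a round of the main continuation. The advice marks the relevant piece there. Each piece serves at most one block, so this takes boundedly many bits per round.
- Otherwise the predictor makes a detour on reaching block $b$. It simulates the $b$-continuation up to the relevant round, makes the announcement, and returns to the start of block $b$ in the main continuation. The detour takes at most $md$ rounds, needs boundedly many advice bits, and looks up only rows of block $b$.

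The total advice has $O(r)$ bits. By the claim, the predictor makes at least $r/3$ announcements, all fresh and correct. For large $r$ we have $r/3\ge\nu$, which contradicts the choice of $\pi$. $\square$

## 6 Hypothesis queries and non-automatic learners

A *hypothesis query* [4] asks whether the learner has issued a given hypothesis before; the hypothesis is again chosen by an automatic function. Such queries do not form a query scheme, as the learner controls what is recorded. The next result shows that they nevertheless leave the classification unchanged.

**Theorem 15.** *If $N$ is not slender, then some automatic family over $D$ satisfying Angluin's condition cannot be learnt from one-one texts by any automatic learner with $\mathcal R$-queries, datum queries and hypothesis queries.*

**Proof.** Fix $z\in N$. Let $\mathcal L$ consist of $D-\{z\}$ and those members of $\mathcal T_D$ which contain $z$. This family is automatic. It satisfies Angluin's condition, since its only infinite member contains no other member. Suppose that $M$ learns it and keeps its latest hypothesis in its memory.

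We use the locking argument of Blum and Blum [2]. There is a one-one sequence $\sigma$ over $D-\{z\}$ such that $M$ issues no new hypothesis on any one-one extension within $D-\{z\}$. Otherwise, alternately forcing a new hypothesis and appending the least unused word of $D-\{z\}$ would give a one-one text on which $M$ diverges. By extending $\sigma$, assume that its content is $D^{\le n_0}-\{z\}$ for some $n_0\ge|z|+e$.

Let $D'=D-D^{\le n_0}$, and let $\mathcal R'$ consist of $\emptyset$ and the sets $R_q\subseteq D'$. By Lemma 10, every other $R_q$ meets the content of $\sigma$. The scheme $\mathcal R'$ isolates no word of $N\cap D'$, and this set is not slender.

On one-one data from $D'$ following $\sigma$, the learner $M$ acts as an automatic learner $M'$ with $\mathcal R'$-queries and datum queries only. Indeed, its other $\mathcal R$-queries are answered "yes", and its hypothesis queries refer to a fixed finite set. The contribution of $\sigma$ to a datum query is an automatic property of the datum. Let $M'$ also store the answers which the datum queries of $z$ would currently receive; this takes boundedly many bits.

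Apply Theorem 14 to $M'$ and obtain sequences $\tau,\tau'$. Consider the texts
$$\sigma,\tau,z,\#,\#,\ldots\qquad\text{and}\qquad\sigma,\tau',z,\#,\#,\ldots$$
They are one-one texts for different members of $\mathcal L$. When $z$ arrives, $M$ has the same memory and the same set of earlier hypotheses on both. From then on it receives the same answers, so it fails on one of them. $\square$

The last result shows that Corollary 9 depends on the learner being automatic. Its learner stores $O(n+1)$ bits, which is datum-length memory over a suitable alphabet. The proof uses fingerprints modulo a prime, as in Karp and Rabin [14].

**Theorem 16.** *Every automatic family satisfying Angluin's condition can be learnt from one-one texts by a recursive learner without queries whose memory and work space have $O(n+1)$ bits, where $n$ is the length of the longest datum seen so far.*

**Proof.** Take $c$ from Proposition 2. The *level* of a word $x$ is the least $j\ge0$ with $|x|\le2^j+c$. Let $\mathrm{num}(x)$ be the position of $x$ in length-lexicographic order. For a set $X$, let $a_j(X)$ be the sum of $2^{\mathrm{num}(x)}$ over its words of level $j$.

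By pumping, every value $a_j(L_\alpha)$ is attained by an index of length $O(2^j)$. So there are $2^{O(2^j)}$ such values, each with $2^{O(2^j)}$ bits. Their non-zero differences have $2^{O(2^j)}$ prime divisors in total. By Chebyshev's bound, the least prime $p_j$ which divides none of these differences has $O(2^j)$ bits. It can be found by exhaustive search in space $O(2^j)$, computing the sums modulo each candidate.

List all words over the index alphabet in length-lexicographic order as $\alpha_0,\alpha_1,\ldots$; then $|\alpha_j|\le j$. Let $S$ be the set of data seen and $J$ their highest level, with $J=0$ initially. For each $j\le J$ the learner stores:

- the residue $f_j=a_j(S)\bmod p_j$;
- if $\alpha_j\in I$, a flag which is set iff $S$ has a word of level greater than $j$ outside $L_{\alpha_j}$.

The residues can be maintained because no datum is repeated. When $J$ grows, the new entries start at zero before the new datum is processed. The total space is $O(2^J)=O(n+1)$.

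Say that $\alpha\in I$ *matches up to $j$* if $a_i(L_\alpha)\equiv f_i\pmod{p_i}$ for all $i\le j$. Call $j\le J$ *acceptable* if $\alpha_j\in I$ matches up to $j$ and its flag is not set. The learner outputs $\alpha_j$ for the least acceptable $j$. If there is none, it outputs the least index $\alpha$ of length at most $2^J+2c$ which matches up to $J$ and whose language has no word of level greater than $J$. Failing that, it outputs ?. All these tests run in the stated space.

Let $L$ be the target. For each fixed $j$ which is reached by $J$, the residues $f_0,\ldots,f_j$ and the flag of $j$ eventually stabilise. From then on, $j$ is acceptable iff $\alpha_j\in I$, the languages $L$ and $L_{\alpha_j}$ agree on all levels up to $j$, and $L\subseteq L_{\alpha_j}$. Those levels contain a tell-tale of $L_{\alpha_j}$, so this holds iff $L_{\alpha_j}=L$.

If $L$ is infinite, then $J$ tends to infinity and the learner converges to the first correct $\alpha_j$. If $L$ is finite, then the whole memory stabilises, and any acceptable $j$ gives a correct hypothesis. If there is none, the second rule finds an index by Proposition 2, and this index is correct by the choice of the primes. $\square$

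On arbitrary texts, this learner needs only to be told whether its current datum is new. That one bit per round therefore gives full learning power in linear space, while by Theorem 8 it does not give it to automatic learners over any non-slender domain.
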